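# DIFFERENTIAL PERCEPTRONS AND COBORDISM

Claude

*Autonomous unpublished manuscript*

### The exact order of topological predicates in codimension at least two

## CONTENTS

Introduction

Basic Concepts

II. Examples

III. Reduction to Cobordism

IV. Perceptrons for Cobordism Invariants

V. The Exact Order

## INTRODUCTION

Brooks and Ginsparg [3] let a perceptron look at a continuous figure and integrate what it sees. Such a machine finds the Euler number of a plane figure as its total curvature, but cannot decide connectedness in any finite order. Behind these facts lies a general question: which topological properties can be decided from k local observations at a time?

We answer this for every k when the figures are the closed smooth submanifolds of ℝ^N, connected or not, of a given dimension d ≥ 1 and codimension c ≥ 2. An isotopy-invariant predicate has order at most k exactly when it depends only on the Euler characteristic and the rational embedded cobordism class, and is given on each finite set of their values by the sign of a polynomial of weighted degree at most k. The weights are lengths of Whitehead products. As in *Perceptrons* [11], the coefficients may change as the collection of figures grows, while the order must stay bounded. A predicate that depends on any other topological information must view a fixed fraction of the retina at once.

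In the plane, Minsky and Papert [11] showed that every topological predicate of finite order is, with trivial exceptions, a function of the Euler number. Here the answer is richer. For oriented figures of even dimension d and codimension three, the number of independent invariants grows exponentially with d, and as d varies new invariants appear at every order.

Invariants that equal a one-point local integral or sum were classified for Riemannian manifolds in answer to a question of Singer (see Gilkey [7]), and for homotopy types of complexes by Levitt [9]. We allow k points and their positions in space, and ask only that the sign be invariant. Podkorytov [12, 13] has studied a similar notion of order for homotopy invariants of maps and related it to lower central series. Other borrowed ideas are credited where they are used.

## BASIC CONCEPTS

Fix d ≥ 1 and c ≥ 2, and let N = d + c. A *figure* is a nonempty compact smooth d-dimensional submanifold of ℝ^N without boundary. We treat two cases together: either all figures carry an orientation, or none do. The *germ* of a figure at a point of ℝ^N is what it looks like in arbitrarily small neighborhoods of that point, including its orientation if it has one.

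A real function of figures has *index* at most k if it depends only on the germs at some fixed set of at most k points. For a finite set 𝓕 of figures, let V_k(𝓕) be the linear span of the restrictions of such functions to 𝓕. A function L is *k-local* if its restriction to every finite 𝓕 lies in V_k(𝓕).

A predicate Ψ has *order* at most k if, for every finite 𝓕, some member of V_k(𝓕) is positive where Ψ is true and negative where Ψ is false. It is *topological* if it is unchanged by smooth isotopy.

This definition covers the differential perceptrons of [3]. Since V_k(𝓕) has finite dimension, it is closed under limits and convergent integrals, whether the measure is counting, Lebesgue or Hausdorff measure. A counting sum that diverges to +∞ or −∞ on some figures can be replaced on 𝓕 by a long partial sum. As observed in [3], orders add under multiplication: a j-local function times a k-local function is (j+k)-local.

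Write M + M′ for the union of copies of M and M′ on opposite sides of a hyperplane. This operation is commutative and associative on isotopy classes. We allow the empty manifold as a summand.

Two figures are *cobordant* if they are the two ends of a compact submanifold of ℝ^N × [0,1], oriented in the oriented case. By Thom's theorem [14], the cobordism classes [M] form, under +, the group

π = π_N(T),

where T is the Thom space MSO(c) in the oriented case and MO(c) otherwise. The space T is (c−1)-connected, and π is finitely generated. Put

κ(M) = (χ(M), [M] ⊗ 1) ∈ ℝ ⊕ (π ⊗ ℝ),

and let Λ be the set of values of κ on figures.

The set Λ is a lattice. For odd d this is clear, since χ = 0. For even d, a manifold that bounds has even Euler characteristic, and every even number occurs for the boundary of a suitable solid in ℝ^{d+1}. So we can cancel first the cobordism class of a figure and then its Euler characteristic. Thus Λ is a group, and it is discrete because π is finitely generated.

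For j ≥ 2, let Γ^j ⊂ π ⊗ ℝ be spanned by the iterated Whitehead products of j elements of π_*(T) that lie in degree N. Set Λ¹ = Λ and Λ^j = Λ ∩ (0 ⊕ Γ^j). The lattice Λ^j spans 0 ⊕ Γ^j, and it vanishes when j(c−1) > N−1.

The quotients Λ^j/Λ^{j+1} are torsion-free. Hence Λ has a basis e_1, …, e_r with *weights* w_i ≥ 1 such that Λ^j is generated by the e_i with w_i ≥ j. Write

κ(M) = y_1(M)e_1 + … + y_r(M)e_r.

The *weighted degree* of a polynomial in the y_i is computed by giving y_i degree w_i.

Finally we introduce a retina of finite resolution. The *reach* of M is the largest ε such that every point at distance less than ε from M has a unique nearest point on M. Define ord_R(Ψ) as we defined order, with two changes. We admit only figures of reach at least 1 in the ball of radius R, and a function of index k may see everything inside k fixed unit balls. Covering the retina by unit balls shows that always ord_R(Ψ) = O(R^N).

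We will prove the following.

**Theorem.** *Let d ≥ 1 and c ≥ 2, and consider all oriented, or all unoriented, figures of dimension d in ℝ^{d+c}.*

*(a) A topological predicate Ψ has order at most k if and only if Ψ = F∘κ, where on every finite subset of Λ the predicate F is the sign of a polynomial of weighted degree at most k.*

*(b) A real isotopy invariant is k-local if and only if it is a polynomial in y_1, …, y_r of weighted degree at most k.*

*(c) If a topological predicate Ψ is not a function of κ, there is an α > 0 such that ord_R(Ψ) ≥ αR^N for all large R.*

## II. EXAMPLES

The homotopy groups in these examples are classical; see [14] and [4]. Their ranks can also be read from Section IV.

**Example 1: links.** For closed curves in ℝ³, oriented or not, Λ = 0. Every nonconstant topological predicate of links therefore has ord_R comparable to R³. This is consistent with Gauss's linking integral and the integral formulas for Vassiliev invariants. Those formulas must be told which component a point belongs to, or how points are ordered along a component.

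**Example 2: large codimension.** Let c ≥ d + 2. Then Γ² = 0, all weights are 1, and π is the ordinary cobordism group. For oriented figures κ amounts to the Euler characteristic and the Pontryagin numbers. For unoriented figures it amounts to the Euler characteristic alone. Order is then ordinary polynomial degree.

This has an intrinsic consequence. Let L(M,g) be an absolutely convergent integral over M^k of a function of the germs of a Riemannian metric g at the k points, defined for all closed oriented d-manifolds. Suppose that the truth of L(M,g) > 0 does not depend on g. Then it depends only on the Euler characteristic and Pontryagin numbers of M. To see this, apply (a) with the metrics induced from ℝ^N.

**Example 3: codimension three.** Take oriented figures with c = 3 and d = 2n−2, where n ≥ 3. Rationally, T is a wedge of spheres of dimensions 3, 7, 11, …. So π ⊗ ℝ is the part of degree 2n in the free Lie algebra on generators of degrees 2, 6, 10, …. The dimensions ℓ_n of the parts of degree 2n satisfy

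∏_{n≥1} (1 − t^n)^{−ℓ_n} = (1 − t²)/(1 − t − t²).

Thus Λ has rank ℓ_n + 1, which is asymptotic to φ^n/n, where φ is the golden ratio.

Let a and b be the first two generators. The bracket [a,[a,…,[a,b]…]] with n−3 copies of a has degree 2n and length w = n−2. It is not a combination of longer brackets. So some basis vector e_i has weight w.

A polynomial of weighted degree less than w cannot involve y_i. Hence, for every w ≥ 1, *there is a topological predicate ⌜y_i > 0⌝ of oriented (2w+2)-manifolds in ℝ^{2w+5} whose order is exactly w*. No topological predicate of smaller order distinguishes a figure with κ = e_i from one with κ = 0. Already for 6-manifolds in ℝ⁹, pairs of points detect an invariant that is not a function of the one-point invariants.

## III. REDUCTION TO COBORDISM

In this section we show that a topological predicate which is not a function of κ must be able to count modulo some integer.

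Write points of ℝ^N as (s,u), with s ∈ ℝ and u ∈ ℝ^{N−1}. For x ∈ {0,1}^n, let |x| be the number of ones. A *counter* for Ψ is a system of figures M_x, for all n ≥ 1 and x ∈ {0,1}^n, such that:

1) The parts of M_x in s ≤ 0 and in s ≥ n are translates of fixed pieces.

2) The part in the slab i−1 ≤ s ≤ i is a translate of one of two fixed pieces, selected by x_i. The two differ only in the middle third of the slab.

3) Ψ(M_x) = g(|x|) for a fixed nonconstant periodic function g.

**Proposition 1.** *A topological predicate that is not a function of κ has a counter.*

We first describe two moves, each of which yields a counter if it changes Ψ. We then show that these moves account for everything but κ and torsion.

A *left cap* is a compact d-dimensional submanifold A of {s ≤ 0} whose boundary Σ is its intersection with {s = 0}, and which is a cylinder near that hyperplane. Right caps are defined in the same way. If A and B are left and right caps with the same boundary, and with matching orientations if any, we write AB for their union.

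Given finitely many caps, choose a closed disc J ⊂ ℝ^{N−1} about the origin such that they all lie in ℝ × int J. Choose a vector a longer than the radius of J, and a 2-plane in ℝ^{N−1} containing a. Let η be a smooth function equal to 0 for s ≤ 1/3 and to 1 for s ≥ 2/3. Let γ_x(s) be a rotated in that plane through

Σ_i x_i η(s − i + 1)

half-turns. The two *tracks* are the embeddings (s,u) ↦ (s, u ± γ_x(s)) of ℝ × J.

The tracks are disjoint. In the i-th slab they change places if x_i = 1 and run straight otherwise, so the unordered pair of tracks in that slab depends only on x_i. Lay the cylinder [0,n] × Σ along each track. This arrangement is modeled on the switching networks used for connectedness in [11].

**The exchange move.** Let A, A′ be left caps and B, B′ right caps, all with boundary Σ. Attach A and A′ at the left ends in positions a and −a. Attach B and B′ at the right ends in positions a and −a.

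Each track now contains a closed manifold. Shrinking each along its own track into s < 0 separates the two. The result is isotopic to

AB + A′B′ if |x| is even,  AB′ + A′B if |x| is odd.  (1)

For abstract manifolds, identifying these two sums is a cut-and-paste relation of the kind studied by Karras, Kreck, Neumann and Ossa [8]. It appears in this form in Bökstedt and Svane [1].

**The loop move.** Let M be a figure, and isotope it to the form AB with Σ nonempty. Attach A at the left end in position a, and B at the right end in position −a. Join the right end in position a to the left end in position −a by a return tube carrying a cylinder on Σ.

The return tube is an embedded copy of [0,1] × J that continues the tracks smoothly and matches their J-coordinates. Choose it to lie in s > −1 and to avoid the half-infinite cylinders containing A and B. Over 0 ≤ s ≤ n let it run straight, outside a convex cylinder containing both tracks.

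If |x| is even, we have a stretched copy of AB inside one long tube, and this is isotopic to M. If |x| is odd, one track contains AB and the other closes up with the return tube. Shrink AB along its track into s < −1. Then deform the center line of the other track linearly to a standard path from −a to a. The closed tube becomes a figure Θ_M whose isotopy class is independent of x and n. So the result is isotopic to

M if |x| is even,  M + Θ_M if |x| is odd.  (2)

Let ≡ be the smallest equivalence relation on isotopy classes that identifies the two outcomes in (1), identifies those in (2), and is preserved by adding a summand. It never identifies a figure with the empty manifold. An extra summand can be placed at the far left of either construction. Therefore:

*If Ψ takes different values on two equivalent figures, then Ψ has a counter of period 2.*

Let S be the unit sphere in ℝ^{d+1} ⊂ ℝ^N. Since c ≥ 2, its two orientations are isotopic.

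**Lemma 2.** *For every figure M there is a Y with M ≡ M + S + Y.*

*Proof.* Write S = S_−S_+ as the union of two caps. By pulling out a round finger where s is largest, we can isotope Θ_M to the form AS_+. Doing this where s is smallest gives the form S_−B. Orientations can be matched by rotating the finger about its axis, since c ≥ 2. Now (2), used twice, and (1) give

M ≡ M + AS_+ + S_−B ≡ M + AB + S. ∎

Next we express surgery by exchange moves. For 0 ≤ i ≤ d+1, let q_i be the standard quadratic form on ℝ^{d+1} with i negative squares. Fix a smooth nonincreasing function ρ(t) that is a positive constant near 0 and vanishes for t ≥ 1/2. Put

C_i^± = {ξ ∈ ℝ^{d+1} : q_i(ξ) = ±ρ(|ξ|)}.

In polar coordinates ξ = tθ the equation reads q_i(θ) = ±ρ(t)/t². The right side has nonzero derivative wherever it is nonzero, and 0 is a regular value of the left side. So the C_i^± are smooth hypersurfaces, and they agree for |ξ| ≥ 1/2. We orient them as level sets.

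Let D be the closed unit ball of ℝ^N. We say that M_+ comes from M_− by a *surgery of index i* if there is an orientation-preserving embedding β: D → ℝ^N such that M_− and M_+ agree outside β(D), and β^{−1}(M_±) = C_i^± ∩ D. Either manifold may be empty.

Cobordant manifolds are joined by finitely many isotopies and surgeries. Indeed, perturb the cobordism so that its last coordinate is a Morse function with distinct critical values. Near a critical point the cobordism is a graph over a (d+1)-plane in ℝ^N. By the Morse lemma, its levels in a suitable chart of ℝ^N are the level sets of q_i in ℝ^{d+1}. Passing the critical value is therefore a surgery, up to isotopy. Reflections in the first and last coordinates of the chart let us arrange both orientation conditions.

**Lemma 3.** *For each i there is a closed manifold Y_i such that M_− + S ≡ M_+ + Y_i for every surgery of index i.*

*Proof.* Work in S^N = ℝ^N ∪ {∞}. Let p = (0,…,0,1) ∈ ∂D; this point lies off ℝ^{d+1}. Fix an orientation-preserving embedding β_0 of D onto {s ≥ 0} ∪ {∞}, with β_0(p) = ∞, that carries C_i^± ∩ D to right caps B^±. These caps have the same boundary.

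The complement of M_− ∪ M_+ in S^N is connected, because c ≥ 2. Composing β with a diffeomorphism supported in this complement, we may assume that β(p) = ∞.

By the disc theorem, any two orientation-preserving embeddings of D in S^N differ by an orientation-preserving diffeomorphism of S^N. Take one carrying β to β_0. It fixes ∞, and an orientation-preserving diffeomorphism of ℝ^N is isotopic to the identity. After straightening near s = 0, we find that M_± is isotopic to AB^±, with the same left cap A for both signs.

There is also a figure isotopic to S that meets D in C_i^+ ∩ D. It is the hypersurface q_i(θ) = h(t), where h(t) = ρ(t)/t² for t ≤ 2, and h has negative derivative and tends to −∞ for t > 2. To identify it, deform h linearly to a function with the same limits and everywhere negative derivative. This isotopes the hypersurface to a radial graph over S.

By the argument just given, S is isotopic to A′B^+ for some A′ depending only on i. Put Y_i = A′B^−. The move (1) gives

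M_− + S ≡ AB^− + A′B^+ ≡ AB^+ + A′B^− ≡ M_+ + Y_i. ∎

**Lemma 4.** *The equivalence classes of figures form an abelian group G. If κ(M) = κ(M′), their classes differ by an element of finite order.*

*Proof.* Let M and Z be figures, and choose Z* with [Z*] = −[Z]. Then Z + Z* is obtained from the empty manifold by some number m of surgeries. By Lemma 3, mS ≡ Z + Z* + Y′ for some Y′. Using Lemma 2 m times, we get M ≡ Z + (M + Z′) for some Z′.

Thus every equation a + x = b is solvable in the commutative semigroup of classes of figures, and this semigroup is a group. Write ⟨M⟩ for the class of M, and set ⟨∅⟩ = 0.

By Lemma 3, a surgery of index i adds to the class an element δ_i that depends only on i. The birth and death of a sphere give

δ_0 = ⟨S⟩,  δ_{d+1} = −⟨S⟩.

For 0 ≤ i ≤ d, modify the function |ξ| inside an annulus in ℝ^{d+1} by introducing a cancelling pair of critical points of indices i and i+1. Its level sets pass from one round sphere to another by these two surgeries. Hence δ_i + δ_{i+1} = 0, and

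δ_i = (−1)^i ⟨S⟩.

For odd d, the case i = d+1 shows that 2⟨S⟩ = 0.

Now suppose κ(M) = κ(M′). Then mM and mM′ are cobordant for some m ≥ 1, and so

m(⟨M′⟩ − ⟨M⟩) = j⟨S⟩,

where j is the sum of (−1)^i over the surgeries. For odd d, twice the right side vanishes. For even d, a surgery of index i changes χ by 2(−1)^i, so χ(M) = χ(M′) forces j = 0. ∎

*Proof of Proposition 1.* Suppose κ(M) = κ(M′) and Ψ(M) ≠ Ψ(M′). If Ψ is not constant on equivalence classes, we already have a counter. Otherwise choose a figure E with ⟨E⟩ = ⟨M′⟩ − ⟨M⟩. Put M in s < 0, and put a small copy of E in the middle of the i-th slab when x_i = 1. The function g(j) = Ψ(M + jE) is periodic by Lemma 4, and g(0) ≠ g(1). ∎

Let Ψ have a counter of period m, and suppose it is the sign of a member of V_k on the figures M_x with x ∈ {0,1}^n. A function of index at most k depends on at most k of the bits. So Ψ(M_x) is the sign of a polynomial of degree at most k in x.

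Average this polynomial over permutations of the bits, as in [11]. We get a polynomial in |x| of degree at most k that changes sign at least ⌊n/m⌋ times. Thus

k ≥ ⌊n/m⌋.  (3)

Since n is arbitrary, *every topological predicate of finite order is a function of κ.*

To prove part (c) we fold the counter. Its figures lie in a box [−b, n+b] × [−b,b]^{N−1}, with b fixed. Run a path back and forth through a cubical grid whose mesh is a large multiple of b. Round its corners, and carry the cross-section of the box along it with a parallel frame. This gives an orientation-preserving embedding Φ of the box in a ball of radius O(n^{1/N}). The first two derivatives of Φ are bounded, and

|Φ(v) − Φ(v′)| ≥ const · min(|v − v′|, 1),

with constants independent of n. Each Φ(M_x) is isotopic to M_x.

A figure has reach at least ε exactly when dist(p′ − p, T_pM) ≤ |p′ − p|²/2ε for all of its points p, p′ [6, Theorem 4.18]. The M_x satisfy this with a common ε, since they are built from finitely many pieces. By Taylor's formula for nearby points, and the last display for distant ones, so do the Φ(M_x).

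The images of the middle thirds of the slabs also stay a fixed distance apart. After a fixed dilation, the reach is at least 1 and each unit ball sees at most one bit. Then (3) applies with n a constant multiple of R^N. This proves (c).

## IV. PERCEPTRONS FOR COBORDISM INVARIANTS

We now construct the perceptrons. We will prove:

**Proposition 5.** *The coordinate y_i is w_i-local.*

The Euler characteristic is 1-local. Given 𝓕, choose a linear function that is a Morse function on each of its members, and count critical points with signs. Now y_i is a multiple of χ plus a linear functional on π ⊗ ℝ that vanishes on Γ^{w_i+1}. So it is enough to show that a functional vanishing on Γ^{j+1} is j-local.

Only finitely many degrees matter. We may therefore take for T the Thom space of the tautological bundle over the Grassmannian of c-planes, oriented or not, in a Euclidean space of large dimension. All statements about cohomology below refer to these degrees.

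Let U be a Thom form supported in the open unit disc bundle. In the unoriented case U is defined locally up to sign. Let P be the polynomial ring in the Pontryagin forms p_1, …, p_{⌊(c−1)/2⌋}. Define an algebra K of closed forms as follows.

| case | K | z |
|---|---|---|
| oriented, c odd | ℝ ⊕ zP, with z² = 0 | U |
| oriented, c even | ℝ ⊕ zP[z] | U |
| unoriented, c even | ℝ ⊕ zP[z] | U² |
| unoriented, c odd | ℝ | none |

Then K → H*(T; ℝ) is an isomorphism. Indeed, the real cohomology of BSO(c) is P for odd c, and is P with the Euler class adjoined for even c. The Thom isomorphism gives the first two rows, since [U]² is [U] times the Euler class. The other two rows are the parts invariant under reversal of orientation. In the last row π ⊗ ℝ = 0, and there is nothing to prove.

The *bar complex* BK is spanned by words [a_1|…|a_l] in elements of K of positive degree. Such a word has length l and degree Σ(deg a_ν − 1). The differential is the signed sum of the ways to multiply two adjacent letters. The cohomology in length l is Tor_l^K(ℝ,ℝ).

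We use two classical theorems about the loop space ΩT of a simply connected space of finite type.

*Chen's theorem* [5]. If an algebra K of forms computes the real cohomology of T, iterated integration gives an isomorphism H*(BK) → H*(ΩT; ℝ). Under it, splitting a word in two is dual to composition of loops.

*The Milnor–Moore theorem* [10]. The Hurewicz map identifies H_*(ΩT; ℝ) with the enveloping algebra of the graded Lie algebra 𝔏 = π_*(ΩT) ⊗ ℝ. The bracket is the Whitehead product, up to sign and a shift of degree by one.

The singular base point of T causes no difficulty in Chen's theorem. Map T to a manifold by a smooth homotopy equivalence that is constant near the base point. Iterated integrals commute with pullback, and the bar construction preserves maps that are isomorphisms on cohomology.

**Lemma 6.** *A linear functional on 𝔏_{N−1} = π ⊗ ℝ that vanishes on Γ^{j+1} is given by a cocycle of BK made of words of length at most j.*

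*Proof.* Grade K and BK by the total power of z, which we call *height*. We claim that the cohomology in length l is concentrated in height l. For odd c this is immediate, since every letter has height one.

For even c, consider the K-module Q = P[z]. The kernel of K → ℝ is zQ, a copy of Q with height raised by one. Multiplication maps the free module K ⊗ P onto Q. Its kernel is the direct sum, over monomials p ≠ 1 of P, of the submodules

{za ⊗ p − zap ⊗ 1 : a ∈ Q}.

Each of these is again a copy of Q with height raised by one. Repeating the construction gives a free resolution of ℝ whose l-th term is generated in height l. This proves the claim.

There are no coboundaries of length l and height l, since a word of length l+1 has greater height. So H*(BK) = ⊕ Z_l, where Z_l is the space of cocycles in (zP)^{⊗l}. This is a subcoalgebra of the tensor coalgebra on zP.

Dually, H_*(ΩT; ℝ) = ⊕ Z_l* is graded by length and generated by Z_1*. Its augmentation ideal I therefore satisfies

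I^{j+1} = ⊕_{l>j} Z_l*.

By the Poincaré–Birkhoff–Witt theorem, 𝔏 ∩ I^{j+1} is the span of the brackets of length j+1. In degree N−1 this span is Γ^{j+1}. Our functional thus extends to one on H_{N−1}(ΩT; ℝ) that vanishes on I^{j+1}. Such a functional is an element of Z_1 ⊕ … ⊕ Z_j. ∎

*Proof of Proposition 5.* Given 𝓕, choose ε smaller than the reach of each member. The class [M] is represented by the Pontryagin–Thom map f_M: ℝ^N → T. If p ∈ M and v is normal to M at p with |v| < ε, it sends p + v to the vector v/ε in the normal plane at p. It sends all other points to the base point.

Regard f_M as a family of loops, with parameter u ∈ ℝ^{N−1} and time s. For a ∈ K, let ω_a(s) be the form on ℝ^{N−1} obtained by contracting f_M*a with ∂/∂s and restricting to time s. Chen's integral of a word [a_1|…|a_l] of degree N−1 over this family is, up to sign,

∫_{s_1<…<s_l} ( ∫_{ℝ^{N−1}} ω_{a_1}(s_1) ∧ … ∧ ω_{a_l}(s_l) ) ds_1 … ds_l.  (4)

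Fix a point x of ℝ^N. Each coefficient of (f_M*a)(x), as a function of M, lies in V_1(𝓕). To see this, let p run over the finitely many points that are nearest to x on some member of 𝓕 and satisfy |x − p| < ε. For each such p take the following function of index 1. If M passes through p and x − p is normal to M there, it returns the coefficient, which the germ at p determines. Otherwise it returns 0. For each M in 𝓕 at most one p contributes, and the sum over p is the required coefficient.

Hence the integrand of (4) lies in V_l(𝓕) at every point, and so does the integral. Lemma 6 finishes the proof. ∎

The integrals (4) depend on 𝓕 only through ε, so one formula serves all figures of reach greater than ε.

Since orders add under multiplication, every polynomial of weighted degree at most k in the y_i is k-local. This gives the "if" halves of (a) and (b).

## V. THE EXACT ORDER

It remains to show that no perceptron can do better than these integrals. The idea is to divide a class of weight j into j shares, placed in different parts of the retina, so that any j−1 shares reveal nothing about whether the class is present. The use of secret sharing to bound polynomial degree is familiar; see [2].

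Call a j-tuple (M_1, …, M_j) of disjoint closed d-dimensional submanifolds *Brunnian with value e* if κ equals e on their union and vanishes on the union of every proper subcollection.

**Lemma 7.** *Let j ≥ 2 and e ∈ Λ^j. There is an m ≥ 2 such that every integer multiple of me is the value of a Brunnian j-tuple.*

*Proof.* Let θ ∈ π be an iterated Whitehead product of classes α_1, …, α_j. It is represented by a composite

S^N → S^{n_1} ∨ … ∨ S^{n_j} → T,

where the first map is the corresponding product of the inclusions, and the second is α_l on the l-th sphere. Make the maps transverse, so that the preimage of the zero section is a submanifold. It is the disjoint union of M_1, …, M_j, where M_l is the part that maps through the l-th sphere.

Replacing α_l by the constant map deletes M_l and makes the product zero. So the full union has class θ, and every proper subunion is null-cobordant. The corresponding observation for maps is in [13, §3].

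In particular each M_l bounds, so χ(M_l) is even. Enlarge M_l by a distant null-cobordant figure of Euler characteristic −χ(M_l). The tuple is now Brunnian with value (0, θ ⊗ 1).

Changing the sign of α_1 changes the sign of the value, and placing tuples side by side adds their values. The values obtained form a subgroup of Λ^j that spans 0 ⊕ Γ^j. This subgroup has finite index. ∎

**Lemma 8.** *Let j ≥ 1 and e ∈ Λ^j. There are an m ≥ 2 and figures E_σ, for σ ∈ {0,…,m−1}^j, such that:*

*1) the germ of E_σ at any given point depends on at most one coordinate σ_l;*

*2) κ(E_σ) = b(σ)e, where b(σ) is the remainder of σ_1 + … + σ_j on division by m.*

*Proof.* For j = 1, take m = 2 and any figures with κ = 0 and κ = e. For j ≥ 2, take m from Lemma 7 and write

σ_1 + … + σ_j = b(σ) + m·t(σ).

For each τ ∈ {0,…,m−1}^j choose a Brunnian tuple (M_1^τ, …, M_j^τ) with value −t(τ)me. Place these tuples in separate balls, and set aside j further balls.

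The figure E_σ contains M_l^τ exactly when τ_l = σ_l. In the l-th extra ball it contains a figure with κ = σ_l e, chosen as a function of σ_l alone. Property 1 is clear. The only complete tuple is the one with τ = σ, so

κ(E_σ) = (σ_1 + … + σ_j)e − t(σ)me = b(σ)e. ∎

Now let Ψ be a topological predicate of order at most k. By Section III, Ψ = F∘κ. Any finite subset of Λ lies in a box

{v + t_1e_1 + … + t_re_r : 0 ≤ t_i ≤ n},  v ∈ Λ.

In separate balls, place a figure with κ = v and, for each i, n independent copies of the system of Lemma 8 with e = e_i and j = w_i. Let 𝓕 be the finite set of figures obtained from all choices of the shares σ_l. Choose L ∈ V_k(𝓕) whose sign is Ψ.

Let b_{iν} be bits, for 1 ≤ i ≤ r and 1 ≤ ν ≤ n. Independently in each copy (i,ν), choose the shares uniformly at random subject to b(σ) = b_{iν}. Every resulting figure has

κ = v + Σ t_i e_i,  where t_i = Σ_ν b_{iν}.

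So the expectation of L has the sign prescribed by F at this point of Λ.

A function of index at most k reads at most k shares. In copy (i,ν), any w_i − 1 shares are uniformly distributed, whatever b_{iν} may be. The expectation of the function can therefore depend on b_{iν} only if the function reads all w_i shares of that copy. The bits on which it depends have total weight at most k.

It follows that the expectation of L is a multilinear polynomial in the bits, of weighted degree at most k when b_{iν} is given weight w_i. Average this polynomial over permutations of ν, separately for each i. A monomial containing a_i bits from the i-th group becomes

∏_i binom(t_i, a_i) / binom(n, a_i),

which has weighted degree Σ a_i w_i ≤ k in the t_i.

The average is a polynomial of weighted degree at most k whose sign is F throughout the box. Since t_i and y_i differ by a constant, this proves (a).

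Finally, let L be a k-local isotopy invariant. Each predicate ⌜L > θ⌝ is topological and has order at most k, so L is a function of κ. The same averaging shows that on every box this function equals a polynomial of weighted degree at most k. Such a polynomial is determined by its values on any box with n ≥ k, so a single polynomial serves on all of Λ. This proves (b) and completes the proof of the Theorem.
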